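# Self-Calibration in Multi-Response Error-in-Variables Regression: An Exact Noise Threshold and Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Corrections for noisy covariates in high-dimensional regression usually take the measurement error variances as known. When many responses share a few latent factors, the residuals carry information about these variances. We determine how much noise can be corrected from this information alone. For every coefficient matrix, the critical noise-to-signal ratio for identification over all designs equals a weighted spectral discrepancy of its rows. With rank $r$ and $s$ nonzero rows, this ratio never exceeds $\sqrt{8r/s}$. For Gaussian rows with $r/s\to\alpha\le1/2$, it converges to $2\sqrt{\alpha(1-\alpha)}$. Below the threshold, for fixed row directions with $s>r$, the minimax rate with $n$ observations, $p$ covariates and $q$ responses is $\sqrt{(\log p)/n}+n^{-1/4}+q^{-1/2}$. A stepwise convex algorithm attains this rate under a noise condition that, for isotropic random rows, is within a constant factor of the threshold.

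## 1. Introduction

Many association studies relate thousands of responses to covariates that are measured once and imprecisely. Expression traits, for instance, are regressed on the abundances of candidate regulators, each recorded with its own unknown precision. Ignoring these errors biases the estimated associations at every sample size.

High-dimensional corrections include the nonconvex Lasso [12], conic programming [6] and CoCoLasso [8]. Wu, Zheng, Li and Zhang [23] extended the last of these to sparse reduced-rank regression. Their method, COSS, exploits the fact that the latent factors can be estimated from the responses, which the covariate errors do not touch. All these methods need the error covariance or an external estimate of it. The matrix uncertainty selector [17] avoids this requirement, but its error bound is small only when the noise is small. Rudelson and Zhou [18] assume instead that the trace of the design covariance is known.

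Unknown error variances are also the subject of the classical Frisch problem [16]. If the $s$ active covariates were known, regressing the $r$ latent factors out of them would leave a covariance matrix that is diagonal plus rank $s-r$. The uniqueness condition of Anderson and Rubin [1] for such a decomposition requires $s<2r$. Uniqueness for *almost every* covariance holds below the Ledermann bound $s=r(r+1)/2$ [5, 20], but this gives no uniform guarantee. Minimum trace factor analysis [19] selects one decomposition without excluding others. Iterative PCA [15] and its recent extension [10] estimate the variances from residuals in low dimensions. A residual covariance model with one common variance appears in [14].

The observation behind COSS thus raises a question. *How much noise, of unknown and unequal variances, can the latent factors correct, whatever the design?* To our knowledge it has not been studied.

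We make three contributions. First, we find the exact threshold for every coefficient matrix and evaluate it through the Kadison–Singer theorem and random matrix theory. This describes the range between the Anderson–Rubin and Ledermann bounds. Second, we establish the minimax rate at every noise level below the threshold, with unknown support and unknown response noise covariance. Third, we give a stepwise convex algorithm that converges from the uncorrected fit and needs no lower bound on the nonzero rows.

Section 2 introduces the model and the estimators. Section 3 states the theory, Section 4 works out examples, and Section 5 discusses limitations. The proofs are in the Appendix.

## 2. Multi-response regression under unknown error variances

### 2.1. Model setting

We observe $Y\in\mathbb R^{n\times q}$ and $W\in\mathbb R^{n\times p}$, where
$$Y=XC^*+E,\qquad W=X+A. \tag{1}$$
The rows $(x_i,a_i,e_i)$ are centered and i.i.d. The vectors $x_i$ and $a_i$ are uncorrelated, and $e_i$ is independent of the pair. Their covariances $\Sigma$, $D^*$ and $\Sigma_E$ are unknown, and $D^*$ is diagonal. Multiplicative errors that are independent of $X$, mutually uncorrelated and of mean one also fit (1). Unlike [23], we do not normalize the columns of the unobserved $X$, since knowing their norms would reveal $D^*$.

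The coefficient matrix has rank $r$. Its nonzero rows $c_j$ are indexed by a set $S$ of size $s$, with $1\le s<p$. Put $\nu_j=c_j/\|c_j\|$, and call the inner products $\langle\nu_i,\nu_j\rangle$ the *angles*.

For matrices, $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{(m)}$ are the operator, Frobenius and Schatten-$m$ norms. The sum and the maximum of the Euclidean row norms are $\|\cdot\|_{2,1}$ and $\|\cdot\|_{2,\infty}$. A diagonal matrix $\Delta=\mathrm{diag}(\delta_j)$ has positive and negative parts $\Delta_\pm$, and $|\Delta|=\Delta_++\Delta_-$.

A triple $(C,\Sigma,D)$ has *noise level $t$* if $\Sigma\succ0$, $D$ is diagonal and $0\preceq D\preceq t\Sigma$. Related reliability restrictions appear in [11]. Two triples are *equivalent* if they share
$$\Sigma+D,\qquad \Sigma C,\qquad C^\top\Sigma C .$$
For Gaussian data with a given $\Sigma_E$, this means that $(W,Y)$ has the same law. We say that $C$ is *identifiable at level $t$* if $C'=C$ whenever $(C,\Sigma,D)$ and $(C',\Sigma',D')$ are equivalent triples of noise level $t$.

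The relevant quantity is the weighted spectral discrepancy
$$\tau(C)=\min\big\{t\ge0:\ -t\,C^\top|\Delta|C\preceq C^\top\Delta C\preceq t\,C^\top|\Delta|C\ \text{ for some diagonal }\Delta\text{ with }\Delta C\ne0\big\}. \tag{2}$$
The minimum is attained, because $\Delta$ may be supported on $S$ and normalized. It lies in $[0,1]$ and depends only on the angles.

### 2.2. Estimation by self-calibration

Write $\Theta=C/\sqrt q$, $\bar Y=Y/\sqrt q$ and $\widehat\Sigma_D=W^\top W/n-D$. Define
$$F(\Theta,D)=\widehat\Sigma_D\Theta-\frac1nW^\top\bar Y,\qquad Q(\Theta,D)=\frac1n(\bar Y-W\Theta)^\top(\bar Y-W\Theta)-\Theta^\top D\Theta .$$
The first is the corrected score of [12]. The second compares the residual covariance with the covariance that the measurement errors should produce. Both are small at $(\Theta^*,D^*)$ when $n$ and $q$ are large.

Our first estimator is $\widetilde C=\sqrt q\,\widetilde\Theta$. Here $(\widetilde\Theta,\widetilde D)$ is any pair, with $\Theta$ having at most $s$ nonzero rows and $D$ diagonal, that satisfies
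$$\|F(\Theta,D)\|_{2,\infty}\le\lambda,\qquad \|Q(\Theta,D)\|_2\le\eta,\qquad 0\preceq D_{TT}\preceq t_1(\widehat\Sigma_D)_{TT}\ \text{ for all }|T|\le2s. \tag{3}$$

Since (3) is not convex, we also consider an alternating procedure. Let $1/L$ be a lower bound on the eigenvalues of $\Sigma$, and let $\bar d$ be an upper bound on the error variances. For $m\in\{2,4\}$ and $s_m=s^{1-1/m}$, the *sparse step* is
$$\min_{\Theta,N}\ \frac{\|\Theta\|_{2,1}}{8Ls_m}+\|N\|_{(m)}\quad\text{subject to}\quad\|F(\Theta,D)-N\|_{2,\infty}\le\lambda. \tag{4}$$
This is a Dantzig-type program, as in [6, 17], in which $N$ absorbs the bias caused by an incorrect $D$. The *calibration step*, over diagonal $D$, is
$$\min_{D,N}\ \|Q(\Theta,D)-N\|_F\quad\text{subject to}\quad 0\preceq D\preceq\bar dI,\quad\|N\|_2\le\eta. \tag{5}$$

> **Algorithm 1: Self-calibrated sparse learning**
>
> 1. Set $D_0=0$ and $k_0=\lceil\log_2n\rceil$.
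> 2. For $k=0,\dots,k_0-1$, obtain $\Theta_k$ from (4) with $D=D_k$ and $m=4$. Then obtain $D_{k+1}$ from (5) with $\Theta=\Theta_k$.
> 3. Obtain $\widehat\Theta$ from (4) with $D=D_{k_0}$ and $m=2$. Return $\widehat C=\sqrt q\,\widehat\Theta$.

Every step is convex. The idea of alternating between relations and residual covariances is due to Narasimhan and Shah [15]. The Schatten-4 norm is what makes our iteration contract when some rows are arbitrarily weak.

## 3. Theoretical properties

### 3.1. Technical conditions

The estimation results use the following conditions, with a constant $L\ge2$.

**Condition 1.** The vectors $(x_i,a_i)$ and $e_i$ have sub-Gaussian norms at most $L$.

**Condition 2.** We have $\lambda_{\min}(\Sigma)\ge1/L$ and $\|C^*\|_2\le\sqrt q$.

**Condition 3.** We have $D^*\preceq t\Sigma$.

Condition 1 allows correlated response errors. Condition 2 uses the scaling of [23] but requires no eigenvalue gaps. Condition 3 says that the noise-to-signal ratio of every linear combination of the covariates is at most $t$. Below, $K$ and $c$ denote positive constants that may change from line to line.

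### 3.2. Main results

Let $F^*=F(\Theta^*,D^*)$ and $Q^*=Q(\Theta^*,D^*)$. For $u\ge1$ and a sufficiently large $K_0=K_0(L)$, set
$$\lambda=K_0\sqrt{\frac{r+\log p+u}{n}},\qquad \eta=K_0\Big(\sqrt{\frac{r+u}{n}}+\frac1q\Big).$$

**Proposition 3.1.** *Assume Conditions 1 and 2, and fix $\epsilon\in(0,1)$. There is $K=K(L,\epsilon)$ such that, if $n\ge K(r+\log p+u)$, then with probability at least $1-e^{-u}$ we have $\|F^*\|_{2,\infty}\le\lambda$, $\|Q^*\|_2\le\eta$ and*
$$|v^\top(\widehat\Sigma_{D^*}-\Sigma)v|\le\epsilon\|v\|^2+\omega\|v\|_1^2\quad\text{for all }v,\qquad\omega=K(\log p)/n. \tag{6}$$

The unknown $\Sigma_E$ thus contributes a bias of order only $1/q$.

**Theorem 3.1 (Exact threshold).** *A matrix $C$ is identifiable at every level $t<\tau(C)$ and at no level $t>\tau(C)$. In the second case, the competing matrix $C'\ne C$ can be chosen with rank $r$ and at most $s$ nonzero rows.*

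Below the threshold, all competitors are excluded, sparse or not. Above it, two Gaussian models with different sparse low-rank coefficients generate the same data, so no estimator is consistent for both.

To evaluate the threshold, define
$$G=\big(\langle\nu_i,\nu_j\rangle^2\big)_{i,j\in S},\qquad \kappa=\{\lambda_{\min}(G)/\lambda_{\max}(G)\}^{1/2}.$$

**Theorem 3.2 (Size of the threshold).**

*(a) We have $\tau(C)\ge\kappa$. Moreover, $\tau(C)=0$ if and only if $G$ is singular, which always happens when $s>r(r+1)/2$. Also, $\tau(C)=1$ if and only if no two disjoint nonempty sets of nonzero rows have the same span.*

*(b) If $\alpha=r/s<1/4$, then $\tau(C)\le2\sqrt{2\alpha(1-2\alpha)}$. In particular, $\tau(C)\le\sqrt{8r/s}$ for every $C$.*

*(c) Let $c_j=Vz_j$ for $j\in S$, where $V\in\mathbb R^{q\times r}$ has rank $r$ and the $z_j$ are independent $\mathcal N(0,I_r)$ vectors. If $r\to\infty$ and $r/s\to\alpha\in(0,1/2]$, then*
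$$\tau(C)\to2\sqrt{\alpha(1-\alpha)}\quad\text{in probability.}$$

Part (a) places the classical conditions at the two ends of the scale. Nonsingularity of $G$ is the local identification condition of factor analysis [1, 20]. For rows in general position, $\tau=1$ exactly when $s<2r$. Part (b) gives an obstruction that parameter counting misses: at noise level $t$, no matrix with $s>8r/t^2$ is identifiable. Part (c) shows that Gaussian rows are optimal up to a factor of $\sqrt2$.

For estimation, let $\beta\ge0$ be a lower bound on $\min_{j\in S}\|c^*_j\|/\sqrt q$. Put $\Psi_\beta(y)=\min(\sqrt y,\,y/\beta)$, with $\Psi_0(y)=\sqrt y$. Neither estimator uses $\beta$.

**Theorem 3.3 (Minimax rate below the threshold).** *Let $0<t<t_1<\tau(C^*)$. The following constants depend only on $L$, $t$, $t_1$ and the angles.*

*(a) Assume Conditions 1–3 and $n\ge K(s\log p+u)$. With probability at least $1-e^{-u}$, problem (3) is feasible and every solution satisfies*
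$$q^{-1/2}\|\widetilde C-C^*\|_F\le K\{\sqrt s\,\lambda+\Psi_\beta(\eta)\}.$$

*(b) Let $s>r$, $p\ge2s$, $n\ge\log p$ and $\beta\le c$. Let $\mathcal P_\beta$ be the class of Gaussian models that satisfy Conditions 1–3, have the given angles in some order, and obey the row bound $\beta$. Every estimator $\check C$ satisfies*
$$\sup_{\mathcal P_\beta}\Pr\big\{q^{-1/2}\|\check C-C^*\|_F\ge c\,\Psi_\beta(n^{-1/2}+q^{-1})\big\}\ge1/4 .$$
*For $\beta=0$, the same holds with $c\sqrt{(\log p)/n}$ as the error level.*

The minimax rate in probability over $\mathcal P_0$ is therefore
$$\sqrt{(\log p)/n}+n^{-1/4}+q^{-1/2}.$$
When $D^*$ is known, Lemma 3 gives the bound $K\sqrt s\,\lambda$ for every $q$. The last two terms are thus the price of unknown variances. They come from weak rows: a row of length $b$ is biased by order $b$, but it changes the residual covariance only by order $b^2$.

**Theorem 3.4 (Convergence of the algorithm).** *Assume Conditions 1 and 2 and $\kappa>0$. There are $c$ and $K$, depending only on $L$, with the following property. If $\|D^*\|_2\le\bar d\le c\kappa$ and $n\ge K(s^{3/2}\log p+u)$, then with probability at least $1-e^{-u}$,*
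$$q^{-1/2}\|\widehat C-C^*\|_F\le K\Big[\sqrt s\,\lambda+\min\Big\{r^{1/4}\sqrt\zeta,\ \frac{\zeta}{\beta\sqrt{\lambda_{\min}(G)}}\Big\}\Big],\qquad\zeta=s^{3/2}\lambda^2+\sqrt r\,\eta .$$

For fixed angles, this is the rate of Theorem 3.3(a). Here $r$ and $s$ may also grow.

## 4. Examples

These examples are analytic; no simulations were run.

**Small rank case.** Two parallel nonzero rows make $G$ singular. A univariate regression with two active covariates is therefore identifiable at no positive level. For $r=2$, three pairwise nonparallel rows give $\tau=1$, and any fourth nonzero row gives $\tau=0$.

**Proportional case.** By Theorem 3.2(c), the asymptotic identification boundary for Gaussian rows at level $t<1$ is $r/s=(1-\sqrt{1-t^2})/2$.

| Noise-to-signal ratio $t$ | 0.28 | 0.6 | 0.8 | $\uparrow1$ |
|---|---|---|---|---|
| Critical number of active covariates per factor | 50 | 10 | 5 | 2 |

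**Isotropic case.** Take Gaussian rows with $V^\top V$ proportional to $I_r$, scaled so that $\|C^*\|_2=\sqrt q$, and let $r\le s=o(r^2)$. Lemma 2.1 of [3] gives $\|G-I-\mathbf 1\mathbf 1^\top/r\|_2\to0$ in probability. Hence $\kappa\sim\sqrt{r/(r+s)}$, and
$$\kappa\le\tau\le(2\sqrt2+o_P(1))\,\kappa .$$
Algorithm 1 therefore works up to a constant fraction of the threshold. We may take $\beta\asymp\sqrt{r/s}$. For fixed $u$, its error is then of the known-variance order $\sqrt{s(r+\log p)/n}$ once $q\ge\sqrt n$ and $n\ge Ks^3(r+\log p)/r$.

## 5. Discussion

Many responses can replace knowledge of the error variances, and the discrepancy (2) measures exactly how far. The threshold concerns the least favorable design. Particular designs can tolerate more noise, for example when inactive covariates serve as instruments, and non-Gaussian data may carry further information.

Two limitations remain. The constants in Theorem 3.3 depend on the angles, so that theorem is sharp in $n$, $p$ and $q$ but not in $r$ and $s$. We also do not know whether a polynomial-time method reaches every level below $\tau$.

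## Appendix

For a coefficient matrix $C$ and a diagonal $\Delta$, write
$$P_\pm=C^\top\Delta_\pm C,\qquad g_\pm(v)=(v^\top P_\pm v)^{1/2},\qquad\gamma_j=\delta_j\|c_j\|^2\quad(j\in S).$$
Then
$$\|C^\top\Delta C\|_F^2=\gamma^\top G\gamma\ \ge\ \kappa^2|\gamma|^\top G|\gamma|=\kappa^2\big\|C^\top|\Delta|C\big\|_F^2. \tag{7}$$
In the estimation proofs, this notation is applied to $\Theta^*$.

### Proof of Theorem 3.1

Consider two triples with $\Sigma+D=\Sigma'+D'=\Sigma_W$. Put $\Delta=D-D'=\Sigma'-\Sigma$ and $H=C'-C$. The equation $\Sigma'C'=\Sigma C$ reads $\Sigma'H=-\Delta C$. Given this equation,
$$C'^\top\Sigma'C'=C^\top\Sigma C-C^\top\Delta C+H^\top\Sigma'H.$$
Equivalence therefore means exactly that
$$H=-\Sigma'^{-1}\Delta C,\qquad C^\top\Delta C=C^\top\Delta\Sigma'^{-1}\Delta C. \tag{8}$$
With $\rho=t/(1+t)$, both triples have noise level $t$ exactly when $\Sigma_W\succ0$ and $0\preceq D,D'\preceq\rho\Sigma_W$.

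*Part 1: $t<\tau(C)$.* Since $\Sigma'\succeq(1-\rho)\Sigma_W$, we have $\Delta_+\preceq D\preceq t\Sigma'$ and $\Delta_-\preceq D'\preceq t\Sigma'$. By (8) and Lemma 1(ii),
$$0\le g_+^2-g_-^2\le t(g_++g_-)^2.$$
Lemma 1(i) forces $\Delta C=0$, so $H=0$.

*Part 2: $t>\tau(C)$ and $\tau(C)<1$.* We may assume $t<1$. Take $\Delta$, supported on $S$, from Lemma 1(i) at level $\tau(C)$, and multiply $\Delta_+$ by a factor slightly above one. Then $g_+$ and $g_-$ vanish together, and elsewhere $1<g_+/g_-<(1+t)/(1-t)$.

Rescaling the covariates preserves equivalence and noise levels, so assume $\delta_j\in\{0,\pm1\}$. Simultaneous diagonalization of $P_+$ and $P_-$ gives
$$\Delta_+C=\sum_ib_if_iv_i^\top,\qquad\Delta_-C=\sum_if_i'v_i^\top,\qquad 0<b_i^2-1<t(b_i+1)^2 .$$
Here the $f_i$ are orthonormal in the range of $\Delta_+$, and the $f_i'$ are orthonormal in the range of $\Delta_-$.

Let $\mathcal M$ be the convex set of symmetric $2\times2$ matrices $M$ with $\rho M\succ\mathrm{diag}(1,0)$ and $\rho M\succ\mathrm{diag}(0,1)$. On this set define
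$$\varphi_i(M)=(b_i,-1)\{M-\mathrm{diag}(0,1)\}^{-1}(b_i,-1)^\top .$$
As $y\to\infty$, we have $\varphi_i(yI)\to0$. For $0<\rho'<\rho$, the matrix $M_y=y\mathbf 1\mathbf 1^\top+I/(2\rho')$ lies in $\mathcal M$ for large $y$, because both inequalities hold strictly on $(1,-1)^\top$. Moreover,
$$\{M_y-\mathrm{diag}(0,1)\}^{-1}\to\frac{\rho'}{1-\rho'}(1,-1)^\top(1,-1).$$
Letting $\rho'\uparrow\rho$ shows that $\sup\varphi_i\ge t(b_i+1)^2$. By continuity, some $M_i\in\mathcal M$ has $\varphi_i(M_i)=b_i^2-1$.

Let $\Sigma_W$ act as $M_i$ on the plane with basis $(f_i,f_i')$, and as $I/\rho$ on the orthogonal complement of these planes. Put $D=\Delta_+$ and $D'=\Delta_-$. These projections preserve each plane and the complement, so $D,D'\preceq\rho\Sigma_W$.

Set $\Sigma=\Sigma_W-D$ and $\Sigma'=\Sigma_W-D'$. Both sides of the second equation in (8) equal $\sum_i(b_i^2-1)v_iv_i^\top$. The first equation defines a nonzero $H$ supported on $S$. Finally, $\Sigma'C'=\Sigma C$ shows that the rank is unchanged.

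*Part 3: $t>\tau(C)=1$.* Choose $j\in S$ and $k\notin S$. On these two coordinates, take
$$\Sigma=\begin{pmatrix}y&y\\y&y+1\end{pmatrix},\quad D=\mathrm{diag}(1,0),\qquad\Sigma'=\begin{pmatrix}y+1&y\\y&y\end{pmatrix},\quad D'=\mathrm{diag}(0,1).$$
Extend $\Sigma,\Sigma'$ by an identity block and $D,D'$ by zeros. Obtain $C'$ by moving row $j$ to position $k$. The triples are equivalent and have noise level $1+1/y$, which is at most $t$ for large $y$. ∎

### Proof of Theorem 3.2

*Part 1: Claim (a).* The product of two positive semi-definite matrices has nonnegative trace. Applied to $tC^\top|\Delta|C\pm C^\top\Delta C$ in (2), this gives $\|C^\top\Delta C\|_F\le t\|C^\top|\Delta|C\|_F$. Hence $\tau\ge\kappa$ by (7).

Next, $\tau=0$ exactly when the matrices $\nu_j\nu_j^\top$ are linearly dependent. Their Gram matrix is $G$, and they lie in a space of dimension $r(r+1)/2$. Finally, the inequalities in (2) hold for some $t<1$ exactly when $P_+$ and $P_-$ have the same range.

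*Part 2: Claim (b).* We first equalize the leverage scores, following Barthe [4] and Forster [9]. Choose a nonempty $T\subseteq S$ that minimizes $\alpha_T=\mathrm{rank}(C_T)/|T|$, so that $\alpha_T\le\alpha$. Working in the span of these rows, define
$$M(y)=\sum_{j\in T}e^{y_j}c_jc_j^\top,\qquad f(y)=\log\det M(y)-\alpha_T\sum_{j\in T}y_j.$$

Order the $y_j$ decreasingly and select a basis $B$ greedily. By the choice of $T$, it contains at least $\alpha_Ti$ of the first $i$ indices, with equality at $i=|T|$. Summation by parts gives $\sum_By_j\ge\alpha_T\sum_Ty_j$. The Cauchy–Binet formula then shows that $f$ is bounded below.

Consequently $f$ has points with arbitrarily small gradient. The vectors $v_j=e^{y_j/2}M(y)^{-1/2}c_j$ satisfy $\sum v_jv_j^\top=I$ and $\partial_jf=\|v_j\|^2-\alpha_T$. We can thus arrange $\|v_j\|^2\le\alpha'$ for any $\alpha'\in(\alpha,1/4)$.

We now use the sharpening of the Kadison–Singer theorem [13] in [7, Theorem 1.2 and the proof of Corollary 1.3]. It states that such a family splits into two parts, each satisfying $\|\sum v_jv_j^\top\|_2\le\frac12+\sqrt{2\alpha'(1-2\alpha')}$. Take $\delta_j=\pm e^{y_j}$ according to the part, and $\delta_j=0$ outside $T$. This gives $\tau\le2\sqrt{2\alpha'(1-2\alpha')}$. Let $\alpha'\downarrow\alpha$.

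*Part 3: Claim (c).* By (2), we may replace $c_j$ by $z_j$. Put $h=2\sqrt{\alpha(1-\alpha)}$.

*Step 1.* The upper bound is trivial for $\alpha=1/2$. Otherwise, assign weights $+1$ and $-1$ to two sets of $\lfloor s/2\rfloor$ rows. Then $P_\pm$ are independent Wishart matrices with limiting aspect ratio $2\alpha<1$. The largest eigenvalue of the $F$-matrix $P_-^{-1}P_+$ converges to $(1+h)^2/(1-2\alpha)^2=(1+h)/(1-h)$; see [2, 22]. The same holds for its inverse. Hence $\tau\le h+o_P(1)$.

*Step 2.* Fix $0<t<h$. Suppose that $\tau<t$ and that the event of Lemma 2 holds. Let $\Delta$, supported on $S$, attain (2).

The matrices $P_\pm$ have a common range of some dimension $d\ge1$, and this range contains at least $2d$ of the $z_j$. General position forces $d=r$. Each sign therefore occurs at least $r$ times.

With $k=(1-t)/(1+t)$, Lemma 2 applies to both $b=\delta_+-k\delta_-$ and $b'=\delta_--k\delta_+$. It gives $(\mu,J)$ and $(\mu',J')$ such that, for every $\varphi$,
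$$r-4\epsilon s\le\cos^2\varphi\sum_{j\notin J}\psi(\mu b_j)+\sin^2\varphi\sum_{j\notin J'}\psi(\mu'b_j'),\qquad\psi(y)=\frac y{1+y}. \tag{9}$$

*Step 3.* For $\theta,\varphi\in(0,\pi/2)$ and $0\le y<\cot^2\theta$,
$$\cos^2\varphi\,\psi(y)+\sin^2\varphi\,\psi(-y\tan^2\theta)=1-\frac{\cos^2\varphi\sin^2\theta}{(1+y)\sin^2\theta}-\frac{\sin^2\varphi\cos^2\theta}{\cos^2\theta-y\sin^2\theta}\le\cos^2(\varphi+\theta). \tag{10}$$
The inequality is Cauchy–Schwarz, since the two denominators are positive and sum to one.

Choose acute angles with $\tan^2\theta=k\mu'/\mu$ and $\tan^2\theta'=k\mu/\mu'$, and put $\varphi=\pi/4+(\theta'-\theta)/2$. Apply (10) with $(\varphi,\theta)$ when $\delta_j\ge0$, and with $(\pi/2-\varphi,\theta')$ when $\delta_j<0$. Each $j\notin J\cup J'$ then contributes at most $\{1-\sin(\theta+\theta')\}/2$ to (9).

Since $\tan\theta\tan\theta'=k<1$, we have $\tan(\theta+\theta')\ge2\sqrt k/(1-k)$. Thus $\sin(\theta+\theta')\ge2\sqrt k/(1+k)=\sqrt{1-t^2}$. Each remaining index contributes at most one, so
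$$r/s\le(1-\sqrt{1-t^2})/2+6\epsilon+2/s .$$
The first term on the right is below $\alpha$, because $t<h$. For small $\epsilon$ and large $r$, this is a contradiction. ∎

### Proof of Theorem 3.3

*Part 1: The upper bound.* Work on the event of Proposition 3.1. For small $\epsilon$ and $n\ge Ks\log p$, inequality (6) gives
$$(\widehat\Sigma_{D^*})_{TT}\succeq\max(1/2,\,t/t_1)\,\Sigma_{TT},\qquad\|(\widehat\Sigma_0)_{TT}\|_2\le K\qquad(|T|\le2s).$$
Hence $(\Theta^*,D^*)$ is feasible.

Take any solution and let $T$ be the union of its support with $S$. Restrict all covariate indices to $T$. Write $M=\widehat\Sigma_{\widetilde D}$, $\Delta=D^*-\widetilde D$, $F=F(\widetilde\Theta,\widetilde D)$ and $Q=Q(\widetilde\Theta,\widetilde D)$. Both $D^*$ and $\widetilde D$ are bounded by $t_1\widehat\Sigma_0/(1+t_1)$. Therefore
$$M\succeq\widehat\Sigma_0/(1+t_1)\succeq I/(4L),\qquad\Delta_\pm\preceq t_1M,\qquad|\delta_j|\le K.$$

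Completing the square shows that $Q(\Theta,\widetilde D)-F(\Theta,\widetilde D)^\top M^{-1}F(\Theta,\widetilde D)$ does not depend on $\Theta$. Equating its values at $\Theta^*$ and $\widetilde\Theta$ gives
$$\Theta^{*\top}\Delta\Theta^*=(F^*+\Delta\Theta^*)^\top M^{-1}(F^*+\Delta\Theta^*)-F^\top M^{-1}F+Q-Q^*.$$

Fix $t_2=(t_1+\tau)/2$ and put $\zeta_0=s\lambda^2+\eta$. Both $\|F\|_F^2$ and $\|F^*\|_F^2$ are at most $2s\lambda^2$. Lemma 1(ii) and Young's inequality then give, on the unit ball,
$$-K\zeta_0\le g_+^2-g_-^2\le t_2(g_++g_-)^2+K\zeta_0 .$$

Consider the function
$$\Gamma(\gamma)=\max_{\|v\|\le1}\max\big\{g_-^2-g_+^2,\ g_+^2-g_-^2-t_2(g_++g_-)^2\big\}.$$
It is determined by the angles, continuous, and positively homogeneous of degree one. By Lemma 1(i), it is positive for $\gamma\ne0$. Compactness gives $\Gamma(\gamma)\ge c\|\gamma\|_1$, and hence $\|\gamma\|_1\le K\zeta_0$.

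Now $\|\Delta\Theta^*\|_F^2=\sum_S|\delta_j\gamma_j|$ is at most both $K\|\gamma\|_1$ and $\|\gamma\|^2/\beta^2$. Since $M(\widetilde\Theta-\Theta^*)=F-F^*-\Delta\Theta^*$,
$$\|\widetilde\Theta-\Theta^*\|_F\le K\{\sqrt s\,\lambda+\Psi_\beta(\zeta_0)\}.$$
The function $\Psi_\beta$ is concave and vanishes at zero, so $\Psi_\beta(\zeta_0)\le\sqrt s\,\lambda+\Psi_\beta(\eta)$.

*Part 2: The lower bounds.* Since $s>r$, we may label the rows so that $\nu_1$ lies in the span of the others. For $\sigma_j\in[0,t]$ and $b_j>0$, take the Gaussian model with $D_{jj}=\sigma_j/(1+\sigma_j)$ on the support and $D_{jj}=0$ elsewhere. Let $\Sigma=I-D$, and let the nonzero rows of $\Theta$ be $(1+\sigma_j)b_j\nu_j$. One observation then has the law
$$w\sim\mathcal N(0,I),\qquad\bar y\mid w\sim\mathcal N\Big(\sum_jb_jw_j\nu_j,\ R\Big),\qquad R=\sum_j\sigma_jb_j^2\nu_j\nu_j^\top+\Sigma_E/q .$$

Fix $\sigma_j=t$ and $b_j=c_0=1/(2\sqrt s)$ for $j\ge2$. Then $\nu_1^\top R^{-1}\nu_1\le K$. The model belongs to $\mathcal P_\beta$ whenever $\beta\le b_1\le c_0$ and $\Sigma_E\preceq I$.

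Put $\eta_0=n^{-1/2}+q^{-1}$ and $b_1=\max(\beta,c_0\sqrt{\eta_0/2})$. Compare $\sigma_1=0$ with $\sigma_1=c_1\eta_0/b_1^2$, which is at most $t$ for small $c_1$. The two values of $\Theta$ are at distance $c_1\eta_0/b_1\ge c\Psi_\beta(\eta_0)$. There are two cases.

- If $q^{-1}\ge n^{-1/2}$, take $\Sigma_E=I$ in the first model and $\Sigma_E=I-qc_1\eta_0\nu_1\nu_1^\top\succeq I/2$ in the second. The two laws coincide.
- Otherwise, take $\Sigma_E=I$ in both. The Kullback–Leibler divergence between the samples is at most $n(c_1\eta_0\nu_1^\top R^{-1}\nu_1)^2\le Kc_1^2$.

In either case, Le Cam's two-point bound proves the first claim.

For the second claim, take $\Sigma_E=I$, $\sigma_1=0$ and $b_1=c_1\sqrt{(\log p)/n}$. Place this row in any of the $p-s+1$ available positions. Since $\tau>0$ and $s>r$ force $s\ge3$, there are at least $\max(4,p/2)$ such models. Their pairwise distances are $\sqrt2\,b_1$, and their pairwise divergences are $nb_1^2\nu_1^\top R^{-1}\nu_1\le Kc_1^2\log p$. Fano's inequality completes the proof. ∎

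### Proof of Theorem 3.4

Work on the event of Proposition 3.1 with $\epsilon=1/(4L)$. For suitable $c$ and $K$, Lemma 3 applies. Put
$$\Delta_k=D^*-D_k,\qquad\xi_k=\|\Delta_k\Theta^*\|_{(4)},\qquad\mathcal E_k=\|\Theta^{*\top}\Delta_k\Theta^*\|_F .$$
Since $\Delta_k^2\preceq\bar d|\Delta_k|$, inequality (7) gives
$$\xi_k^2=\|\Theta^{*\top}\Delta_k^2\Theta^*\|_F\le(\bar d/\kappa)\,\mathcal E_k. \tag{11}$$

*Step 1.* Let $H=\Theta_k-\Theta^*$, $h=\|H\|_{(4)}$, $\ell=\|H\|_{2,1}$ and $\chi=\xi_k+s^{3/4}\lambda$. Lemma 3 gives $h\le K\chi$ and $\ell\le Ks^{3/4}\chi$.

For any $P\succeq0$ with $\|P\|_F=1$, apply (6) to the columns of $HP^{1/2}$, as in the proof of Lemma 3. This gives $\mathrm{tr}(PH^\top\widehat\Sigma_0H)\le Kh^2+\omega\ell^2$, so $\|H^\top\widehat\Sigma_0H\|_F$ obeys the same bound. Expanding,
$$Q(\Theta_k,D^*)-Q^*=H^\top F^*+F^{*\top}H+H^\top(\widehat\Sigma_0-D^*)H .$$
The Frobenius norm of this matrix is at most $2\lambda\ell+Kh^2+\omega\ell^2\le K\chi^2$.

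*Step 2.* The pair $(D^*,Q^*)$ is feasible in (5). The solution $(D_{k+1},N)$ therefore has objective value at most $K\chi^2$. Also,
$$\Theta_k^\top\Delta_{k+1}\Theta_k=\{Q(\Theta_k,D_{k+1})-N\}-\{Q(\Theta_k,D^*)-Q^*\}+(N-Q^*).$$

Compress this identity to the $r$-dimensional row space of $\Theta^*$. The right side then has Frobenius norm at most $K\chi^2+2\sqrt r\,\eta$. On the left, substitute $\Theta_k=\Theta^*+H$ and use Hölder's inequality for Schatten norms. We obtain
$$\mathcal E_{k+1}\le K\chi^2+2\sqrt r\,\eta+2h\xi_{k+1}+\bar dh^2\le K(\xi_k^2+\zeta)+\xi_{k+1}^2 .$$
By (11), this yields $\mathcal E_{k+1}\le\mathcal E_k/2+K\zeta$ when $\bar d/\kappa$ is small enough.

*Step 3.* Since $\mathcal E_0\le\sqrt r$, we have $\mathcal E_{k_0}\le\sqrt r/n+K\zeta\le K\zeta$. By (11) and (7), respectively,
$$\|\Delta_{k_0}\Theta^*\|_F\le r^{1/4}\xi_{k_0}\le Kr^{1/4}\sqrt\zeta,\qquad\|\Delta_{k_0}\Theta^*\|_F\le\frac{\|\gamma\|}{\beta}\le\frac{K\zeta}{\beta\sqrt{\lambda_{\min}(G)}} .$$
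Lemma 3 with $m=2$ completes the proof. ∎

### Proof of Proposition 3.1

We have $\bar Y-W\Theta^*=E/\sqrt q-A\Theta^*$ and
$$F^*=(W^\top A/n-D^*)\Theta^*-W^\top E/(n\sqrt q).$$
Each bound below fails with probability at most $e^{-u}/10$ when the constants are large enough.

Bernstein's inequality, with nets of the $r$-dimensional row space of $\Theta^*$ and a union bound over covariates, gives
$$\|(W^\top A/n-D^*)\Theta^*\|_{2,\infty}\le K\sqrt{\frac{r+\log p+u}n},\qquad\|\Theta^{*\top}(A^\top A/n-D^*)\Theta^*\|_2\le K\sqrt{\frac{r+u}n}.$$
It also bounds $\|A\Theta^*\|_2$ and all column norms of $W$ by $K\sqrt n$.

Given $(X,A)$, the variable $v^\top Ev'$ has sub-Gaussian norm at most $K$ for unit vectors $v,v'$. Since $r\le q$, net arguments give
$$\|W^\top E\|_{2,\infty}\le K\sqrt{n(q+\log p+u)},\qquad\|\Theta^{*\top}A^\top E\|_2\le K\sqrt{n(q+u)},\qquad\|E\|_2^2\le K(n+q+u).$$
These imply the bounds on $F^*$ and $Q^*$.

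Finally, let $B=\widehat\Sigma_{D^*}-\Sigma$ and $k=\lfloor cn/\log p\rfloor\ge1$. Bernstein's inequality and a net give $|v^\top Bv|\le\epsilon/27$ for all $2k$-sparse unit vectors. By Lemma 12 in the supplement of [12], this implies $|v^\top Bv|\le\epsilon(\|v\|^2+\|v\|_1^2/k)$ for all $v$, which gives (6). ∎

### Lemmas and their proofs

**Lemma 1.** *(i) Let $0\le t<1$. Then $\tau(C)\le t$ if and only if some diagonal $\Delta$ with $\Delta C\ne0$ satisfies $0\le g_+^2-g_-^2\le t(g_++g_-)^2$ everywhere.*

*(ii) If $M\succ0$ and $\Delta_\pm\preceq tM$, then $\|M^{-1/2}\Delta Cv\|\le\sqrt t\,\{g_+(v)+g_-(v)\}$.*

**Proof.** Put $k=(1+t)/(1-t)$. The inequalities in (2) say that $k^{-1}g_-^2\le g_+^2\le kg_-^2$. Those in (i) say that $g_-^2\le g_+^2\le k^2g_-^2$. Multiplying or dividing $\Delta_+$ by $k$ passes between the two. Claim (ii) follows from $\|M^{-1/2}\Delta_\pm^{1/2}\|_2\le\sqrt t$ and the triangle inequality. ∎

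**Lemma 2.** *Let $z_1,\dots,z_s$ be independent $\mathcal N(0,I_r)$ vectors, with $r\to\infty$ and $r/s\to\alpha\in(0,1)$. Fix $\epsilon\in(0,1/2)$. With probability tending to one, the following holds for every $b\in\mathbb R^s$ that has at least $r$ negative entries and satisfies $\sum b_jz_jz_j^\top\succ0$. There are $\mu>0$ and a set $J$ of size $\lceil\epsilon r\rceil$ such that $\mu b_j>-1$ outside $J$ and*
$$\sum_{j\notin J}\psi(\mu b_j)\ge r-4\epsilon s,\qquad\psi(y)=y/(1+y).$$

**Proof.** Put $R=1+2/(\alpha\epsilon)$, fix an integer $N\ge R^2/\epsilon$, and set $\psi(\infty)=1$. A *pattern* is a vector $\bar b$ with entries in $(N^{-1}\mathbb Z\cap[-1,\epsilon^{-2}+1])\cup\{\infty\}$, at least $\epsilon r$ of which equal $-1$. There are $e^{O(s)}$ patterns.

Call a pattern *bad* if $\sum_j\psi(\mu\bar b_j)\le(1-\epsilon)r$ for all $\mu\in(0,1)$. Call it *realized* if $\sum_{\bar b_j<\infty}\bar b_jz_jz_j^\top$ is positive semi-definite on $\{z_j:\bar b_j=\infty\}^\perp$. We first show that, with probability tending to one, no bad pattern is realized.

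*Step 1.* Take any sequence of bad patterns. Letting $\mu\downarrow0$ shows that $r'=r-\#\{j:\bar b_j=\infty\}\ge\epsilon r$. Conditioning on the rows with infinite weight, the probability of realization equals $\Pr\{B(Z)\succeq0\}$. Here
$$B(Z)=Z^\top\mathrm{diag}(\bar b_j:\bar b_j<\infty)\,Z/r',$$
and $Z$ is a standard Gaussian matrix with $r'$ columns.

Pass to a subsequence along which $\#\{j:\bar b_j=l\}/r'\to\pi_l$ for each finite grid value $l$. Then $\pi_{-1}\ge\epsilon$, and
$$\sum_l\pi_l\psi(l\mu)\le1-\epsilon\qquad(0<\mu<1). \tag{12}$$
By the Marchenko–Pastur theorem for real weights [21], the spectral distribution of $B(Z)$ converges to a nonrandom law. Its Stieltjes transform $m$ satisfies
$$1+y\,m(y)=\sum_l\pi_l\psi(l\,m(y)),\qquad\mathrm{Im}\,y>0 .$$

Suppose this law were supported on $[0,\infty)$. Then $m$ would extend continuously to the negative half-line, be positive there, and vanish at $-\infty$. It could not equal one there, because only the term $l=-1$ would diverge. Thus $0<m(y)<1$ for all $y<0$, and the equation would persist there. Letting $y\uparrow0$ contradicts (12). So the limit law charges $(-\infty,0)$.

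*Step 2.* With probability tending to one, the negative part of $B(Z)$ therefore has trace at least $cr$, while $\|Z\|_F\le Kr$. If $B(Z')\succeq0$ and $d=\|Z-Z'\|_F$, then
$$cr\le\|B(Z)-B(Z')\|_{(1)}\le Kd(r+d)/r ,$$
so $d\ge c'r$. The distance from $Z$ to the set $\{Z':B(Z')\succeq0\}$ is 1-Lipschitz and has median at least $c'r$. Gaussian concentration gives $\Pr\{B(Z)\succeq0\}\le e^{-c'^2r^2/2}$.

Every sequence of bad patterns has such a subsequence. The largest realization probability among bad patterns is therefore eventually below $e^{-Ks}$, for every fixed $K$. A union bound excludes them all.

*Step 3.* Given $b$, let $J$ index its $\lceil\epsilon r\rceil$ smallest entries, and rescale $b$ so that the largest of these is $-1$. Put $\bar b_j=-1$ on $J$ and $\bar b_j=\infty$ where $b_j>\epsilon^{-2}$. Round the other entries up to the grid.

Since $\bar b\ge b$, this pattern is realized, so it is not bad. Hence $\sum_j\psi(\mu\bar b_j)>(1-\epsilon)r$ for some $\mu\in(0,1)$. Positivity of this sum gives $\epsilon r\mu/(1-\mu)\le s$, and so $1/(1-\mu)\le R$ for large $r$.

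Discard the terms in $J$, which are negative. Replacing $\mu$ by $\max(\mu,\epsilon)$ lowers each remaining term by at most $2\epsilon$ and preserves $1/(1-\mu)\le R$. Replacing $\bar b_j$ by $b_j$ then lowers a finite term by at most $R^2/N\le\epsilon$. It lowers an infinite term by $1/(1+\mu b_j)\le\epsilon$. The resulting sum is at least $(1-\epsilon)r-3\epsilon s\ge r-4\epsilon s$. ∎

**Lemma 3.** *Put $\phi=1/(2L)$. Suppose that the event of Proposition 3.1 holds with $\epsilon=\phi/2$ and $\omega s_m^2\le\phi/64$. Let $D$ be diagonal with $D-D^*\preceq(\phi/2)I$, and put $\xi=\|(D^*-D)\Theta^*\|_{(m)}$. Every solution $\Theta$ of (4) satisfies*
$$\|\Theta-\Theta^*\|_{(m)}+s_m^{-1}\|\Theta-\Theta^*\|_{2,1}\le K(L)\,(\xi+s_m\lambda).$$

**Proof.** Write $H=\Theta-\Theta^*$, $h=\|H\|_{(m)}$, $\ell=\|H\|_{2,1}$ and $N^*=(D^*-D)\Theta^*$. The $\ell_m$-norm of the row lengths of $H$ is at most $h$, so $\|H_S\|_{2,1}\le s_mh$. The pair $(\Theta^*,N^*)$ is feasible in (4). Comparing objective values gives
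$$\frac{\phi\ell}{4s_m}+\|N\|_{(m)}\le\frac{\phi h}2+\xi. \tag{13}$$
This proves the claim if $h\le2\xi/\phi$. Otherwise, it gives $\ell\le4s_mh$.

Let $P=I$ if $m=2$, and $P=H^\top H/h^2$ if $m=4$. Then $\|P\|_2\le1$ and $\mathrm{tr}(PH^\top H)=h^2$, and the dual Schatten norm of $HP$ is $h$. By Minkowski's inequality, the squared $\ell_1$-norms of the columns of $HP^{1/2}$ sum to at most $\ell^2$. Applying (6) to these columns gives
$$\langle HP,\widehat\Sigma_DH\rangle\ge\phi h^2-\omega\ell^2\ge3\phi h^2/4 .$$

On the other hand, $\|\widehat\Sigma_DH-(N-N^*)\|_{2,\infty}\le2\lambda$. Hölder's inequality and (13) give
$$\langle HP,\widehat\Sigma_DH\rangle\le h(\phi h/2+2\xi)+8\lambda s_mh .$$
Hence $h\le(8\xi+32s_m\lambda)/\phi$. ∎
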